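# RESHAPE: REgression from SHAPley Effects, and the cost of Shapley effects under dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley effects are a standard measure of variable importance for dependent inputs. Algorithms obtain them by approximating the conditional expectation of the output given many subsets of inputs, which is their most difficult step. Since the target is only one number per variable, one may hope to avoid this step. We prove that it cannot be avoided, whatever the dependence between inputs. We introduce **RESHAPE**, **RE**gression from **SHAP**ley **E**ffects, which turns any estimate of Shapley effects that has uniformly small bias with $N$ observations into an accurate estimate of the conditional expectations for most subsets. It uses $O(N^2)$ observations and polynomially many black-box calls, and the exponent 2 is optimal. Hence detecting one Shapley effect, estimating all of them, learning the local SHAP values, and regression with missing inputs are equivalent problems, both statistically and computationally. We also determine the minimax rate for a nonparametric family of strongly dependent inputs, made of mixed populations. With $p$ inputs and $n$ observations it is $\log^2 p/\log n$, and it improves by a factor $\log p$ when the input law is known.

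## 1 Introduction

Shapley effects share the explained variance of an output among the input variables, and remain meaningful when these variables interact or are dependent (Owen, 2014; Song et al., 2016). Bénard et al. (2022) identify two obstacles to their estimation. There are exponentially many subsets of variables, and each subset requires the variance of a conditional expectation. Sampling subsets deals with the first obstacle. For the second, existing methods retrain a model, use nearest neighbors, model the input law, project a random forest, or accept a bias under dependence.

It is not obvious that the second obstacle belongs to the problem itself. The variance of a regression function can be much cheaper to estimate than the function (Kong and Valiant, 2018), and a Shapley effect is only an average of differences of such variances. A fast and accurate Shapley algorithm might therefore exist in settings where conditional expectations are out of reach. We show that this does not happen. At fixed accuracy, a shortcut can save at most a square root in sample size, and at most a polynomial amount of time.

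**Shapley effects.** Let $\mathbf X=(X^{(1)},\dots,X^{(p)})$ have law $\mu$. Each input takes finitely many values, as categorical or binned variables do. No bound in Section 3 depends on the number of values. A *response* is any random variable $Y\in[-1,1]$ defined jointly with $\mathbf X$, and samples are i.i.d. Norms and inner products are those of $L^2(\mu)$. For $U\subset[p]=\{1,\dots,p\}$, let $P_U$ be the conditional expectation given $\mathbf X^{(U)}$, and set
$$m_U=\mathbb E[Y\mid \mathbf X^{(U)}],\qquad v(U)=\mathbb V[m_U].$$

For a finite set $V$, the random subset $V_t$ keeps each element independently with probability $t$. Let $\pi_V$ be the law of $V_t$ when $t$ is uniform on $[0,1]$. These probabilities are the Shapley weights (Owen, 1972). The Shapley effect and the local conditional SHAP function of variable $j$ are thus
$$Sh_j=\mathbb E_U[v(U\cup\{j\})-v(U)],\qquad \Phi_j=\mathbb E_U[m_{U\cup\{j\}}-m_U],\qquad U\sim\pi_{[p]\setminus\{j\}}.$$
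We omit the usual division by $\mathbb V[Y]$, which can be estimated at the parametric rate.

A *learner* receives a sample and a subset $U$, and returns a function $\hat g_U$ of $\mathbf X^{(U)}$ with values in $[-1,1]$. It may be randomized. Its *risk* is
$$\mathbb E\|\hat g_U-m_U\|^2,\qquad U\sim\pi_{[p]}.$$
This is the excess risk of regression when inputs are missing completely at random, at a uniformly distributed rate.

**Related work.** Existing guarantees go from regression to importance. Williamson and Feng (2020) obtain efficient inference from accurate subset models, and Whitehouse et al. (2026) study inference for SHAP values with estimated nuisance functions. Broto et al. (2020) and Bénard et al. (2022) prove consistency in fixed dimension. Karakulev and Singh (2026) compare the minimax errors of importance and of classification from all inputs, for a known input law and a finite or VC class of rules. We are not aware of a result in the reverse direction.

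The closest argument is the equivalence between refutation and learning of Kothari and Livni (2018); see also Vadhan (2017). From a test that separates structured labels from noise with $N$ observations, they build an agnostic classifier with order $N^3$ observations. We follow their plan, which combines a hybrid argument with distribution-specific boosting (Kalai and Kanade, 2009; Feldman, 2010), and add two ingredients. A quadratic potential lowers the cost to the optimal $N^2$. A multiscale inequality then converts a small Shapley effect of the residual into a small $L^2$ error.

For weakly dependent binary inputs, Chandrasekaran et al. (2026) show that random erasures damp the functions orthogonal to low-degree polynomials. They assume a Poincaré inequality for all conditional laws. The mixtures of Section 4 do not satisfy one with a dimension-free constant.

**Outline.** Section 2 describes RESHAPE. Section 3 proves its guarantee and the resulting equivalences, for arbitrary input laws. Section 4 gives the minimax rate for mixed populations. The remaining proofs are in the appendices.

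## 2 RESHAPE Algorithm

**Available Shapley algorithm.** Let $\xi$ be a fair sign independent of $\mathbf X$, which plays the role of an added input. For each $U\subset[p]$, we are given a possibly randomized statistic $A_U\in[0,1]$. It takes $N$ observations of $(\xi,\mathbf X^{(U)},Y')$, where $Y'\in\{-1,1\}$. Its target is $Sh(\xi)$, the Shapley effect of $\xi$ on $Y'$ among the inputs $(\xi,\mathbf X^{(U)})$. We use it only as a black box.

**Algorithm overview.** Fix $U$ and an accuracy $\varepsilon$, and write $x$ for a value of $\mathbf X^{(U)}$. RESHAPE starts from $g_0=0$ and runs $T=\lceil N/\varepsilon\rceil$ rounds. Each round uses $N+1$ new observations $(x_i,Y_i)$ and has three steps:

1. encode the current residual as an interaction with $\xi$ (Subsection 2.1);
2. extract a weak predictor of the residual from $A_U$ (Subsection 2.2);
3. add this predictor and rescale the current estimate (Subsection 2.3).

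### 2.1 Residual Encoding

Let $g$ be the current estimate. For $i\le N$, draw a sign $S_i$ with conditional mean $(Y_i-g(x_i))/2$, and an independent fair sign $\xi_i$. The artificial response is $\xi_iS_i$.

To see what $A_U$ measures, let $S$ be any sign with $\mathbb E[S\mid\mathbf X^{(U)}]=h$, let $\xi$ be independent of $(\mathbf X,S)$, and set $Y'=\xi S$. For $W\subset U$, we have $\mathbb E[Y'\mid\mathbf X^{(W)}]=0$ and $\mathbb E[Y'\mid\xi,\mathbf X^{(W)}]=\xi P_Wh$. Therefore
$$Sh(\xi)=Q_U(h),\qquad\text{where}\quad Q_U(h)=\int_0^1\mathbb E\|P_{U_t}h\|^2\,dt. \tag{2.1}$$

### 2.2 Weak Predictor

Draw the random seed of $A_U$, and an index $I$ uniform on $\{1,\dots,N\}$. For a query point $x$, modify the sample $(\xi_i,x_i,\xi_iS_i)_{i\le N}$ as follows:

- replace $x_I$ by $x$;
- replace $S_I$ by $+1$ or by $-1$;
- replace $S_{I+1},\dots,S_N$ by independent fair signs.

Let $z_+(x)$ and $z_-(x)$ be the averages of $A_U$ over $B=\lceil 2N^2/\varepsilon^2\rceil$ independent draws of these last signs. The same draws are used for all $x$. The weak predictor is
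$$\psi(x)=\frac{(1-z_-(x))^2-(1-z_+(x))^2}{4}. \tag{2.2}$$
Averaging over random future labels is a classical device of sequential prediction (Cover, 1965; Rakhlin et al., 2012).

### 2.3 Update

The last observation provides $\hat c=(Y_{N+1}-g(x_{N+1}))\,g(x_{N+1})$. The next estimate is
$$g^{\mathrm{new}}=\mathrm{clip}\Big(g+\psi+\frac{\hat c}{4N}\,g\Big), \tag{2.3}$$
where clip denotes truncation to $[-1,1]$. RESHAPE returns $\hat g_U=g_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

**Computational complexity.** One prediction takes at most $2BT=O(N^3/\varepsilon^3)$ calls to $A_U$. Training takes one prediction per observation. The algorithm uses no information about $\mu$.

## 3 RESHAPE Guarantees

We only need to control the bias of the Shapley algorithm.

**(A1)** *We have $0<\varepsilon\le1/2$ and $N\ge1/\varepsilon$. For all $U\subset[p]$ and all responses $Y'\in\{-1,1\}$,*
$$\mathbb E[A_U]\ge Sh(\xi)-\varepsilon.$$
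*Moreover, $\mathbb E[A_U]\le\varepsilon$ when $Y'$ is a fair sign independent of $(\xi,\mathbf X)$.*

An estimate with bias at most $\varepsilon$ satisfies (A1). So does a test that has level $\varepsilon$ under pure noise, and power $1-\varepsilon$ when $Sh(\xi)\ge\varepsilon$.

**Theorem 1.** *Let $\mu$ be any input law. If (A1) is satisfied, then RESHAPE uses at most $2N^2/\varepsilon$ observations and, for every response $Y$,*
$$\mathbb E\|\hat g_U-m_U\|^2\le 28\sqrt{\varepsilon\,\lceil\log_2(1/\varepsilon)\rceil},\qquad U\sim\pi_{[p]}.$$

The proof has three steps, stated below as lemmas and proved in Appendix A. By Lemma 1, each round reduces the squared error by an amount of order $1/N$. A correlation bound from the usual hybrid argument would only give order $1/N^2$.

**Lemma 1.** *Assume (A1). If $\psi$ is built from i.i.d. pairs $(x_i,S_i)$ with $\mathbb E[S_i\mid x_i]=h(x_i)$, then*
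$$\mathbb E\big[2\langle h,\psi\rangle-\|\psi\|^2\big]\ge\frac{Q_U(h)-4\varepsilon}{N}.$$

**Lemma 2.** *Assume (A1). For every $U$, the residual $e_U=m_U-\hat g_U$ of RESHAPE satisfies*
$$\mathbb E\big[Q_U(e_U)+\langle e_U,\hat g_U\rangle^2\big]\le19\varepsilon.$$

A small value of $Q_U(e)$ does not imply that $e$ is small. For example, a product of $k$ independent fair signs has norm 1 and $Q_U=1/(k+1)$. However, for most $U$, the function $m_U$ changes little when a few more variables are removed. This is the observation behind pinning lemmas (Montanari, 2008), and Lemma 3 uses it at all scales.

**Lemma 3.** *Suppose that the residual $e_U=m_U-\hat g_U$ of a learner satisfies $\mathbb E[Q_U(e_U)+\langle e_U,\hat g_U\rangle^2]\le\gamma$, with $U\sim\pi_{[p]}$. Then, for every integer $L\ge1$,*
$$\mathbb E\|e_U\|^2\le2^{1-L}+6\sqrt{L\gamma}.$$

*Proof of Theorem 1.* Since $N\ge2$ and $N/\varepsilon\ge4$, we have $(N+1)T\le2N^2/\varepsilon$. By Lemma 2, we may apply Lemma 3 with $\gamma=19\varepsilon$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. The risk is at most $2\varepsilon+6\sqrt{19L\varepsilon}\le28\sqrt{L\varepsilon}$. ∎

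The other results of this section are proved in Appendix B. First, the quadratic cost is unavoidable, even with unlimited computation.

**Proposition 1.** *For every $\varepsilon\in(0,1/2]$, there are arbitrarily large $N$, with input laws and statistics satisfying (A1), such that every learner using at most $\varepsilon^2N^2/32$ observations has risk at least $1/4$ for some response.*

The converse of Theorem 1 follows the retraining approach of Williamson and Feng (2020). A suitable way of drawing the subsets keeps the error linear in the risk.

**(A2)** *For every $V\subset[p]$, a learner for the inputs $\mathbf X^{(V)}$ uses $N$ observations and has risk at most $\varepsilon$ for the response $Y$, with $U\sim\pi_V$.*

**Theorem 2.** *If (A2) is satisfied, then for every $K\ge1$ there are estimates, computed from $K(N+1)$ observations and $2pK$ calls to the learners, such that*
$$\mathbb E\max_j|\widehat{Sh}_j-Sh_j|\le2\varepsilon+\sqrt{\frac{32\log(2p)}K},\qquad \max_j\mathbb E\|\hat\Phi_j-\Phi_j\|^2\le6\varepsilon+\frac4K.$$

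Call a task *tractable* on a family of input laws if, for each $\varepsilon>0$, it can be solved uniformly over the family and over all responses, with a number of observations polynomial in $p$.

**Corollary 1.** *Consider any family of input laws that is closed under deleting variables and under adding an independent fair sign. If one of the following tasks is tractable, then all four are:*

1. *for a given $j$, test pure noise against $Sh_j\ge\varepsilon$, with error probabilities at most $\varepsilon$;*
2. *estimate all Shapley effects, with expected maximal error at most $\varepsilon$;*
3. *learn each SHAP function $\Phi_j$, with mean squared error at most $\varepsilon$;*
4. *learn the conditional expectations, with risk at most $\varepsilon$.*

*The same holds if the running time must also be polynomial, or if the dependence on $1/\varepsilon$ must also be polynomial.*

Global importance is thus no easier than local importance. One may also take the indicator of an event about one input as the response, and apply Theorem 1 to the other inputs. An accurate Shapley algorithm therefore also learns the conditional probabilities of each input given most subsets of the others.

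On real data, Shapley algorithms are hard to compare because the true effects are unknown. Learners can be compared on held-out data, and Theorem 1 transfers this property.

**Corollary 2.** *Suppose that at least one of $H$ given Shapley algorithms satisfies (A1) for $\mu$. Without knowing which one, and in polynomial time given these algorithms, one can estimate all Shapley effects with expected maximal error at most $69\sqrt{\varepsilon\lceil\log_2(1/\varepsilon)\rceil}$ from $O\big((N^2+\log H)\log(2p)/\varepsilon^2\big)$ observations.*

## 4 Minimax Rate for Mixed Populations

We now compute the cost of Shapley effects for a family of strongly dependent inputs, with no assumption on the regression function.

**(A3)** *The law of $\mathbf X\in\{-1,1\}^p$ is a mixture of at most $r$ populations. In each population, the variables split into independent blocks. Each block has a density with values in $[1/b,b]$ with respect to the uniform law.*

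The blocks have arbitrary sizes and may differ between populations. Blocks, densities and weights are all unknown. One population with one block gives the binary version of the density assumption of Bénard et al. (2022). Blocks of size one give latent class models, in which all pairs of inputs can have correlation bounded away from zero. Define
$$\mathcal R_n=\inf_{\widehat{Sh}}\ \sup\ \mathbb E\max_j|\widehat{Sh}_j-Sh_j|,$$
where the estimate uses $n$ observations, and the supremum is over all laws satisfying (A3) and all responses.

**Theorem 3.** *Let $b\ge2$. There are universal constants $c,p_0>0$ and a constant $C_b$ such that, for $p\ge p_0$, $n\le\exp(p^{1/5})$ and $2\le r\le\sqrt n$,*
$$c\,\min\Big(1,\frac{\log^2p}{\log n}\Big)\le\mathcal R_n\le C_b\min\Big(1,\frac{\log^2p}{\log n}\Big).$$
*If the input law is known, the minimax error is at most $C_b\log p/\log n$.*

Uniform consistency is thus possible exactly when $\log p=o(\sqrt{\log n})$. For fixed $r$ and small fixed $\varepsilon$, accuracy $\varepsilon$ takes $p^{\Theta(\log p/\varepsilon)}$ observations, whereas $p^{O(1/\varepsilon)}$ suffice when the input law is known. Ignorance of the input law has a superpolynomial price, already with two populations. Both sizes are far below the order $2^p$ needed to learn an arbitrary regression function.

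The proof uses three lemmas, proved in Appendix C. Fix an integer $k\ge1$, and set $D=(p+1)^k$ and $\kappa=1/(kprD)$. There are at most $D$ subsets of $[p]$ with at most $k$ elements. We write $\mu_V$ for the law of $\mathbf X^{(V)}$, and TV for the total variation distance. Lemma 4 shows that the input law has a short description once some variables are removed. Lemma 5 gives a similar reduction for the regression function.

**Lemma 4.** *For each $V\subset[p]$, there is a finite family $\mathcal F_V$ of mixtures on $\{-1,1\}^V$ satisfying (A3) with $b^2$ in place of $b$, such that*
$$\log|\mathcal F_V|\le r\big(p\log p+(D+1)\log(3/\kappa)\big).$$
*For every $\mu$ satisfying (A3) and every $s\in[0,1]$, with $V=[p]_s$,*
$$\mathbb E\min_{\nu\in\mathcal F_V}\mathrm{TV}(\mu_V,\nu)\le\min\big(1,b\sqrt{ps^k}\big)+2b/k.$$

**Lemma 5.** *Let $\nu$ be a law on $\{-1,1\}^V$ with independent blocks, whose densities lie in $[b^{-2},b^2]$. Let $\mathcal T=\mathbb E[P_{V_s}]$, with conditional expectations taken under $\nu$. Then $\mathcal T$ has at most $D$ eigenvalues larger than $s^{\alpha k}$, where $\alpha=b^{-12}$.*

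**Lemma 6.** *In the range of Theorem 3, there are a number $u\ge c'\min(1,\log^2p/\log n)$ with $c'>0$ universal, a law $\mathbb P_0$, and a random law $\mathbb P$ of $(\mathbf X,Y)$ with the following properties. Both laws satisfy (A3) with $r=b=2$, the response is a fair sign, and*
$$Sh_1(\mathbb P_0)=0,\qquad\mathbb E\min(Sh_1(\mathbb P),u)\ge\frac u4,\qquad\mathrm{TV}\big(\mathbb P_0^{\otimes n},\mathbb E[\mathbb P^{\otimes n}]\big)\le\frac1{20}.$$

We also use a standard consequence of Hoeffding's lemma. Let $\mathcal G$ be a fixed finite class of functions of $\mathbf X^{(U)}$ with values in $[-1,1]$. The least squares estimate over $\mathcal G$ from $N$ observations satisfies
$$\mathbb E\|\hat g-m_U\|^2\le\min_{g\in\mathcal G}\|g-m_U\|^2+6\sqrt{\log(2|\mathcal G|)/N}. \tag{4.1}$$

*Proof of Theorem 3.* **Upper bounds.** Take $k=\lfloor\log n/(8\log(p+1))\rfloor$. The bounds are trivial if $k=0$, so assume $k\ge1$. We construct a learner and apply Theorem 2.

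Generate $U\sim\pi_{[p]}$ in two stages: draw $t$ uniformly, and set $s=\sqrt t$, $V=[p]_s$ and $U=V_s$. The learner receives $U$ and draws $(s,V)$ from its conditional law.

Let $\nu=\sum_zw_z\nu_z$ belong to $\mathcal F_V$, with population label $Z$. Let $\mathcal T_z$ be the operator of Lemma 5 for $\nu_z$, and let $E_z$ be the span of its eigenvectors with eigenvalue larger than $s^{\alpha k}$. The unit ball of $E_z\subset L^2(\nu_z)$ has a $(1/k)$-net with at most $(3k)^D$ points. Let $\mathcal G$ consist of the functions
$$g=\mathrm{clip}\big(\mathbb E_\nu[f_Z(\mathbf X^{(V)})\mid\mathbf X^{(U)}]\big),$$
where $\nu$ ranges over $\mathcal F_V$ and each $f_z$ ranges over its net. The learner is least squares over $\mathcal G$, with $N=\lfloor n^{3/4}\rfloor$ observations. Since $k,p\le D\le n^{1/8}$ and $r\le\sqrt n$, we have $\log|\mathcal G|=O(n^{5/8}\log n)$. The last term of (4.1) is therefore $O(1/k)$.

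To bound the approximation error, fix $(s,V)$ and take the $\nu$ closest to $\mu_V$. Let $f_z$ be the net point closest to the projection of $m_V$ on $E_z$, and let $g$ be the corresponding element of $\mathcal G$. Put $\bar m=\mathbb E_\nu[m_V\mid\mathbf X^{(U)}]$. Clipping reduces the distance to $\bar m$, and conditioning on $Z$ as well can only increase the norm of a conditional expectation. Hence
$$\mathbb E_U\|g-\bar m\|_{L^2(\nu)}^2\le\sum_zw_z\big\langle m_V-f_z,\mathcal T_z(m_V-f_z)\big\rangle_{L^2(\nu_z)}\le s^{\alpha k}+k^{-2}.$$
The function $(m_V-g)^2-(m_V-m_U)^2$ takes values in $[-4,4]$. Its mean is $\|g-m_U\|^2$ under $\mu$, and is at most $\|g-\bar m\|^2_{L^2(\nu)}$ under $\nu$. Thus
$$\mathbb E_U\|g-m_U\|^2\le s^{\alpha k}+k^{-2}+8\,\mathrm{TV}(\mu_V,\nu).$$
We average over $(s,V)$ with Lemma 4 and the inequalities
$$\int_0^1t^{\alpha k/2}dt\le\frac2{\alpha k},\qquad\int_0^1\min\big(1,b\sqrt p\,t^{k/4}\big)dt\le\frac{4(1+\log(b\sqrt p))}k.$$
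The risk is at most $C_b\log p/k$. Since (A3) is preserved by deleting variables, the same bound holds for all subvectors, so (A2) is satisfied. Theorem 2 with $K=\lfloor n/(N+1)\rfloor$ gives the first upper bound. If $\mu$ is known, take $\mathcal F_V=\{\mu_V\}$. The total variation term disappears, and the error is at most $C_b/k$.

**Lower bound.** Let $\tilde S$ be an estimate $\widehat{Sh}_1$ truncated to $[0,u]$. Its untruncated error is at least $\tilde S$ under $\mathbb P_0$, and at least $\min(Sh_1(\mathbb P),u)-\tilde S$ under $\mathbb P$. By Lemma 6, the two expected errors sum to at least $u/4-u/20$. Therefore $\mathcal R_n\ge u/10$. ∎

## 5 Conclusion

Conditional expectations are an intrinsic part of the estimation of Shapley effects. For any dependence between inputs, an algorithm with uniformly small bias can be made to produce them, from quadratically many observations and in polynomial time. For mixed populations, the minimax error of Shapley effects is of order $\log^2p/\log n$.

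These results have three limits. Assumption (A1) concerns all binary responses, so it does not exclude shortcuts designed for a restricted class of regression functions. We do not know whether the loss from $\varepsilon$ to about $\sqrt\varepsilon$ in Theorem 1 is necessary. Finally, the estimate of Theorem 3 uses an exhaustive search, and attaining its rate in time polynomial in $n$ remains open.

## A Proof of Lemmas 1, 2, and 3

*Proof of Lemma 1.* First replace the averages over $B$ draws by exact expectations. Let $\psi_i$ be the resulting function when $I=i$. It does not depend on $(x_i,S_i)$, so
$$\mathbb E\big[2\langle h,\psi_i\rangle-\|\psi_i\|^2\big]=\mathbb E\big[2S_i\psi_i(x_i)-\psi_i(x_i)^2\big]. \tag{A.1}$$

For $0\le i\le N$, let $M_i\in[0,1]$ be the mean of $A_U$ when $S_{i+1},\dots,S_N$ are replaced by fair signs. Here the seed, all the $x_l$ and $\xi_l$, and $S_1,\dots,S_i$ are held fixed. For $I=i$, put $\beta_i=(z_+(x_i)-z_-(x_i))/2$. Then
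$$M_{i-1}=\frac{z_+(x_i)+z_-(x_i)}2,\qquad M_i=M_{i-1}+S_i\beta_i,\qquad\psi_i(x_i)=(1-M_{i-1})\beta_i.$$
Since $|\psi_i(x_i)|\le|\beta_i|$, it follows that
$$(1-M_{i-1})^2-(1-M_i)^2=2S_i\psi_i(x_i)-\beta_i^2\le2S_i\psi_i(x_i)-\psi_i(x_i)^2.$$
Summing over $i$ gives
$$\sum_{i=1}^N\big(2S_i\psi_i(x_i)-\psi_i(x_i)^2\big)\ge(1-M_0)^2-(1-M_N)^2\ge M_N-2M_0.$$
By (A1) and (2.1), $\mathbb E[M_N]\ge Q_U(h)-\varepsilon$. In $M_0$, all responses are independent fair signs, so $\mathbb E[M_0]\le\varepsilon$. Together with (A.1), this yields the lower bound $(Q_U(h)-3\varepsilon)/N$ for exact expectations.

With $B$ draws, each of $z_\pm(x)$ has mean absolute error at most $1/(2\sqrt B)$. By (2.2), the same holds for $\psi(x)$, which lies in $[-1/4,1/4]$. On this interval, the map $y\mapsto2h(x)y-y^2$ is $(5/2)$-Lipschitz. The additional loss is at most $5/(4\sqrt B)\le\varepsilon/N$. ∎

*Proof of Lemma 2.* Condition on the previous rounds, and let $e=m_U-g$. The signs $S_i$ have conditional mean $h=e/2$. By Lemma 1,
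$$\mathbb E\|e-2\psi\|^2=\|e\|^2-4\,\mathbb E\big[2\langle h,\psi\rangle-\|\psi\|^2\big]\le\|e\|^2-\frac{Q_U(e)-16\varepsilon}N.$$
Next, $\mathbb E[\hat c]=\langle e,g\rangle$, $|\hat c|\le2$ and $\|g\|\le1$. Using $1/N\le\varepsilon$, we obtain
$$\mathbb E\Big\|e-\frac{\hat c}{2N}g\Big\|^2\le\|e\|^2-\frac{\langle e,g\rangle^2}N+\frac1{N^2}\le\|e\|^2-\frac{\langle e,g\rangle^2-\varepsilon}N.$$
Before clipping, the update (2.3) is the midpoint of $g+2\psi$ and $g+\hat cg/(2N)$. Clipping does not increase the distance to $m_U$. By convexity,
$$\mathbb E\|m_U-g^{\mathrm{new}}\|^2\le\|e\|^2-\frac{Q_U(e)+\langle e,g\rangle^2-17\varepsilon}{2N}.$$
Take expectations and sum over the $T$ rounds. Since $\|m_U-g_0\|\le1$, the quantity in the lemma is at most $17\varepsilon+2N/T\le19\varepsilon$. ∎

*Proof of Lemma 3.* Let $t,\theta_1,\dots,\theta_p$ be independent uniform variables on $[0,1]$, independent of the sample and of the learner's seed. Put $\delta_0=0$ and $\delta_l=2^{l-L}$ for $1\le l\le L$, and define
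$$W_l=\{j:\theta_j<t(1-\delta_l)\}.$$
These sets decrease from $U=W_0\sim\pi_{[p]}$ to $W_L=\emptyset$. Given $U$, the set $W_l$ is distributed as $U_{1-\delta_l}$.

The operators $\Pi_l=P_{W_l}-P_{W_{l+1}}$ for $l<L$, together with $\Pi_L=P_\emptyset$, are mutually orthogonal projections that sum to $P_U$. Therefore
$$\|e_U\|^2=\sum_{l=0}^L\langle\Pi_le_U,\Pi_lm_U\rangle-\langle e_U,\hat g_U\rangle. \tag{A.2}$$

We first bound the terms $\Pi_lm_U$. The function $F(t)=\mathbb E\|m_{[p]_t}\|^2$ takes values in $[0,1]$. For $\delta\in[0,1)$, a change of variable gives
$$\int_0^1\big[F(t)-F(t(1-\delta))\big]dt\le\int_{1-\delta}^1F(t)\,dt\le\delta,$$
and the bound $\delta$ is trivial for $\delta=1$. For $l<L$, we deduce that
$$\mathbb E\|\Pi_lm_U\|^2\le\mathbb E\|m_U\|^2-\mathbb E\|m_{W_{l+1}}\|^2\le\delta_{l+1}.$$
Since $\|\Pi_Lm_U\|\le1$, we have $\mathbb E\|\Pi_lm_U\|^2\le2\delta_l$ for all $1\le l\le L$.

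We now bound the terms $\Pi_le_U$. The function $q(\delta)=\mathbb E\|P_{U_{1-\delta}}e_U\|^2$ is nonincreasing, and its integral is $\mathbb E[Q_U(e_U)]\le\gamma$. As $\delta_l-\delta_{l-1}\ge\delta_l/2$, this implies $\sum_{l\ge1}\delta_lq(\delta_l)\le2\gamma$. Moreover, $\mathbb E\|\Pi_le_U\|^2\le q(\delta_l)$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{l=1}^L\mathbb E\langle\Pi_le_U,\Pi_lm_U\rangle\le\sum_{l=1}^L\sqrt{2\delta_lq(\delta_l)}\le2\sqrt{L\gamma}.$$

In (A.2), the term $l=0$ has mean at most $(\mathbb E\|e_U\|^2+\delta_1)/2$, and the last term has mean at most $\sqrt\gamma$. Rearranging yields $\mathbb E\|e_U\|^2\le2^{1-L}+4\sqrt{L\gamma}+2\sqrt\gamma$. ∎

## B Proof of Proposition 1, Theorem 2, and the Corollaries

*Proof of Proposition 1.* Take $p=1$ and $X$ uniform on $q\ge9/\varepsilon^2$ values. Let $N=\lceil3\sqrt q/\varepsilon\rceil$. Put $S=\xi Y'$ and $h=\mathbb E[S\mid X]$.

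For $U=\{1\}$, we have $Sh(\xi)=((\mathbb Eh)^2+\mathbb E[h^2])/2$. This is the mean of the U-statistic with kernel $S_iS_l(1+q\mathbf 1_{x_i=x_l})/2$. The kernel has second moment $(q+3)/4\le q$, and its conditional mean given one observation lies in $[-1,1]$. The variance of the U-statistic is thus at most
$$\frac4N+\frac{2q}{N(N-1)}\le\varepsilon^2.$$
For $U=\emptyset$, the kernel $S_iS_l$ gives the same bound. Truncation to $[0,1]$ does not increase the error, so (A1) holds.

Now let $Y=f(X)$, where $f$ is a table of independent fair signs. A sample of size at most $q/2$ leaves at least half of the values unseen, and the mean squared error on each of them is at least 1. Since $U=\{1\}$ with probability $1/2$, the risk averaged over $f$ is at least $1/4$. Finally, $q/2\ge\varepsilon^2N^2/32$. ∎

*Proof of Theorem 2.* Fix $j$. Let $s$ equal 1 with probability $1/2$, and be uniform on $[0,1]$ otherwise. Independently, let $t$ have density $2t$ on $[0,1]$. Draw $V=([p]\setminus\{j\})_s$ and $U=V_t$. The density of $st$ at $y$ is
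$$\frac12\cdot2y+\frac12\int_y^1\frac{2y}{s^2}\,ds=1,$$
so $U\sim\pi_{[p]\setminus\{j\}}$. Moreover, given $V$, the set $U\cup\{j\}$ follows $\pi_{V\cup\{j\}}$ conditioned on containing $j$, which is an event of probability $1/2$.

From $N$ observations, let $g^-$ be the output at $U$ of the learner for $[p]\setminus\{j\}$. Let $g^+$ be the output at $U\cup\{j\}$ of the learner for $V\cup\{j\}$. By (A2),
$$\mathbb E\|g^--m_U\|^2\le\varepsilon,\qquad\mathbb E\|g^+-m_{U\cup\{j\}}\|^2\le2\varepsilon.$$
On one more observation, compute $\Delta_j=(Y-g^-)^2-(Y-g^+)^2\in[-4,4]$. For a fixed function $g$ of $\mathbf X^{(U)}$, we have $\mathbb E(Y-g)^2=\mathbb V[Y]-v(U)+\|g-m_U\|^2$. Hence $|\mathbb E\Delta_j-Sh_j|\le2\varepsilon$.

Let $\widehat{Sh}_j$ be the average of $\Delta_j$ over $K$ independent repetitions, using the same $K$ batches of data for all $j$. Each centered average is sub-Gaussian with variance factor $16/K$. The maximal inequality gives the first bound.

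Let $\hat\Phi_j$ be the average of $g^+-g^-$ over the repetitions. By Jensen's inequality, its bias has squared norm at most $(\sqrt{2\varepsilon}+\sqrt\varepsilon)^2\le6\varepsilon$. Its variance is at most $4/K$. ∎

*Proof of Corollary 1.* Task 1 provides (A1) by the two closure properties, so it implies task 4 by Theorem 1. Task 4 implies tasks 2 and 3 by Theorem 2.

An estimate of $Sh_j$ with mean absolute error $\varepsilon^2/2$, thresholded at $\varepsilon/2$, solves task 1 by Markov's inequality. Task 2 provides such an estimate. So does task 3: since $Sh_j=\mathbb E[Y\Phi_j(\mathbf X)]$, it suffices to truncate $\hat\Phi_j$ to $[-2,2]$ and average $Y\hat\Phi_j(\mathbf X)$ over new observations. All these reductions have polynomial cost. ∎

*Proof of Corollary 2.* Let $L=\lceil\log_2(1/\varepsilon)\rceil$. If (A1) holds for $\mathbf X$, it holds for every subvector. Given a subset $U$, run RESHAPE with each of the $H$ algorithms, and select one output by least squares on $\lceil\log(2H)/\varepsilon\rceil$ new observations. By Theorem 1 and (4.1), this learner has risk at most $34\sqrt{L\varepsilon}$ for every subvector. Apply Theorem 2 with $K=\lceil32\log(2p)/\varepsilon\rceil$. ∎

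## C Proof of Lemmas 4, 5, and 6

We write $\chi_J(x)=\prod_{j\in J}x^{(j)}$. An index 0 on a norm or an operator refers to the uniform law.

*Proof of Lemma 4.* To form one population, choose a partition of $V$. On each block, choose a polynomial
$$\rho'=1+\sum_{1\le|J|\le k}a_J\chi_J$$
whose coefficients are multiples of $\kappa$ in $[-1,1]$. Truncate it to $[1/b,b]$ to obtain $\rho''$, and normalize $\rho''$ to obtain a density $\tilde\rho$ with values in $[b^{-2},b^2]$. Let $\mathcal F_V$ contain all mixtures of $r$ such populations whose weights are multiples of $\kappa$. Each population allows at most $p^p$ partitions, $(3/\kappa)^D$ choices of coefficients and $3/\kappa$ weights. This proves the bound on $|\mathcal F_V|$.

Consider a block of a population of $\mu$, with density $\rho=\sum_J\hat\rho_J\chi_J$. We have $|\hat\rho_J|\le1$ and $\sum_J\hat\rho_J^2\le b$. The marginal density $\rho_V$ of its variables in $V$ keeps the terms with $J\subset V$. Let $\rho'$ keep those with $|J|\le k$, with coefficients rounded to multiples of $\kappa$. Since $J\subset V$ has probability $s^{|J|}$,
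$$\mathbb E\|\rho_V-\rho''\|_0^2\le\mathbb E\|\rho_V-\rho'\|_0^2\le bs^k+D\kappa^2.$$
The square root is $(\sqrt b/2)$-Lipschitz on $[1/b,b]$. Normalizing a vector at most doubles its distance to a unit vector. Therefore
$$\big\|\sqrt{\rho_V}-\sqrt{\tilde\rho}\big\|_0^2\le b\,\|\rho_V-\rho''\|_0^2.$$

This squared Hellinger distance is subadditive over independent blocks, and it dominates $\mathrm{TV}^2$. Each population is thus approximated with expected total variation at most
$$\sqrt{pb(bs^k+D\kappa^2)}\le b\sqrt{ps^k}+\sqrt b/k.$$
Rounding the weights adds at most $r\kappa\le1/k$. We conclude by convexity of TV and the bound $\mathrm{TV}\le1$. ∎

*Proof of Lemma 5.* Put $\beta=b^2$, and first consider one block, with density $\rho\in[1/\beta,\beta]$. Let $\lambda_i$ and $\lambda_i^0$ be the decreasing eigenvalues of $\mathcal T$ and $\mathcal T^0$. The latter are the numbers $s^{|J|}$. We compare them in two ways.

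First, with $W=V_s$,
$$\langle f,(I-\mathcal T)f\rangle_\nu=\mathbb E_W\min_g\|f-g(x^{(W)})\|_\nu^2\ge\beta^{-1}\langle f,(I-\mathcal T^0)f\rangle_0.$$
Since $\|f\|_\nu^2\le\beta\|f\|_0^2$, the Courant–Fischer theorem gives $1-\lambda_i\ge(1-\lambda_i^0)/\beta^2$.

Second, $P_Wf=P^0_W(f\rho)/P^0_W\rho$, so $\|P_Wf\|_\nu^2\le\beta\|P^0_W(f\rho)\|_0^2$. Also, $\|f\rho\|_0^2\le\beta\|f\|_\nu^2$. As $f\mapsto f\rho$ is a linear bijection, the same theorem gives $\lambda_i\le\beta^2\lambda_i^0$.

If $\lambda_i^0\le\beta^{-4}$, the second bound yields $\lambda_i\le(\lambda_i^0)^{1/2}$. Otherwise,
$$1-\lambda_i^0\ge\lambda_i^0\log(1/\lambda_i^0)\ge\beta^{-4}\log(1/\lambda_i^0),$$
and we use the first bound. In both cases $\lambda_i\le(\lambda_i^0)^\alpha$, since $\alpha=\beta^{-6}\le1/2$.

With several blocks, $\mathcal T$ is the tensor product of the block operators, because both the blocks and their random subsets are independent. Its eigenvalues can therefore be indexed by $J\subset V$ so that $\lambda_J\le s^{\alpha|J|}$. At most $D$ of them exceed $s^{\alpha k}$. ∎

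*Proof of Lemma 6.* Let $d=\lfloor\sqrt p\rfloor-1$, and let $k$ be the smallest even integer that is at least $8(1+\log n/\log p)$. For large $p$, the condition $\log n\le p^{1/5}$ gives $k/d\le p^{-1/4}$.

**Construction.** Under $\mathbb P_0$, the inputs and the response are independent fair signs.

To define $\mathbb P$, let $G_1,\dots,G_d$ be independent centered Gaussian processes on $\{-1,1\}^d$ with covariance $(\langle\omega,\omega'\rangle/d)^k$, and put $f_l=\mathrm{sign}(G_l)$. The population label $Z$ is a fair sign. Given $Z$, draw $d$ independent blocks $(\Omega_l,R_l)\in\{-1,1\}^d\times\{-1,1\}$ with densities
$$1+\tfrac12ZR_lf_l(\Omega_l).$$
They use $d(d+1)<p$ variables. The other inputs, including $X^{(1)}$, are independent fair signs, and $Y=X^{(1)}Z$. Assumption (A3) holds with $r=b=2$.

**Total variation.** Under both laws, the response and all inputs other than the $R_l$ are independent fair signs. Condition on them in the $n$ observations, which also fixes the labels $Z_i$. Under the mixture,
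$$R_{l,i}=Z_i\,\eta_{l,i}\,\mathrm{sign}\big(G_l(\Omega_{l,i})\big),$$
where the $\eta_{l,i}$ are independent signs with mean $1/2$. Let $\Sigma_l$ be the covariance matrix of $(G_l(\Omega_{l,i}))_{i\le n}$. Replacing each $\Sigma_l$ by the identity produces exactly $\mathbb P_0^{\otimes n}$.

For any covariance matrix $\Sigma$, we have $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))\le2\|\Sigma-I\|_F$. This is trivial if the Frobenius norm exceeds $1/2$. Otherwise, the Kullback–Leibler divergence is at most $\|\Sigma-I\|_F^2/2$, and Pinsker's inequality applies.

The moment of order $2k$ of a sum of $d$ independent fair signs is at most $(2k-1)!!\,d^k\le(kd)^k$. Hence $\mathbb E\|\Sigma_l-I\|_F^2\le n^2(k/d)^k$. Summing over the blocks, the total variation is at most
$$2dn(k/d)^{k/2}\le2dn\,p^{-k/8}\le2/\sqrt p,$$
which is below $1/20$ for large $p$.

**Shapley effect.** By (2.1) with $\xi=X^{(1)}$ and $S=Z$,
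$$Sh_1(\mathbb P)=\int_0^1\Theta(t)\,dt,\qquad\Theta(t)=\mathbb E_U\big\|\mathbb E[Z\mid\mathbf X^{(U)}]\big\|^2,\qquad U=([p]\setminus\{1\})_t.$$
The function $\Theta$ is nondecreasing, with values in $[0,1]$.

Fix $U$ and the functions $f_l$. Let $\gamma_l$ be the conditional expectation of $f_l(\Omega_l)$ given the coordinates of $\Omega_l$ that belong to $U$. With sums restricted to the blocks whose variable $R_l$ belongs to $U$, define
$$\Lambda=\sum_lR_l\gamma_l,\qquad a=\sum_l\|\gamma_l\|^2.$$
The statistic $\Lambda$ is a function of $\mathbf X^{(U)}$. Given $Z$, the blocks are independent and each $\Omega_l$ is uniform, so $\mathbb E[\Lambda\mid Z]=Za/2$ and $\mathbb V[\Lambda\mid Z]\le a$. For $a>0$, the Cauchy–Schwarz inequality gives
$$\big\|\mathbb E[Z\mid\mathbf X^{(U)}]\big\|^2\ge\frac{(\mathbb E[Z\Lambda])^2}{\mathbb E[\Lambda^2]}\ge\frac a{a+4}.$$

When $U$ and the $f_l$ are random, $a$ is a sum of $d$ independent variables in $[0,1]$. Let $\Omega$ be uniform on $\{-1,1\}^d$. Let $\Omega'$ keep each coordinate of $\Omega$ with probability $t$, and resample it otherwise. The arcsine formula for Gaussian signs gives
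$$\mathbb E[a]=\frac{2dt}\pi\,\mathbb E\arcsin\big((\langle\Omega,\Omega'\rangle/d)^k\big)\ge\frac{2d}\pi\,t^{k+1}.$$
Here we used $\arcsin y\ge y$ for $y\ge0$ and Jensen's inequality, both of which apply because $k$ is even.

At $t_0=d^{-1/(2k+2)}$, we have $\mathbb E[a]\ge2\sqrt d/\pi\ge8$ for large $p$. Since $\mathbb V[a]\le\mathbb E[a]$, Chebyshev's inequality shows that $a\ge4$ with probability at least $1/2$. Thus $\mathbb E[\Theta(t_0)]\ge1/4$.

Set $u=1-t_0$. By monotonicity, $\min(Sh_1(\mathbb P),u)\ge u\,\Theta(t_0)$, whose mean is at least $u/4$. Finally, since $k\le10+8\log n/\log p$,
$$u\ge\frac12\min\Big(1,\frac{\log d}{2k+2}\Big)\ge c'\min\Big(1,\frac{\log^2p}{\log n}\Big).\qquad∎$$
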